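# Exact limits of variance reduction in distribution function estimation with bias of a given order

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim et al. (2006) state that a convex combination of three kernel estimators of a distribution function $F$ has bias $O(h^4)$ and leading variance $cF(1-F)/n$ with $c<1$. For their estimator the correct constant is $c=1$. We determine how far any estimator can achieve the stated property. None achieves it at every smooth $F$. For bandwidths $h$ decreasing to zero, it can be achieved at almost every $F$, under any prior fixed in advance, if and only if
$$\sum_n n^{-3/2}h^{-4}\{\log(e+nh^8)\}^{1/2}<\infty ,$$
and then even $c=0$ is possible. A second series test decides when the variance, or the integrated variance, can be $O(v_n/n)$ in the same sense, where $v_n\downarrow0$ and $v_{2n}\ge v_n^q$ for some $q<2$. Integration costs exactly one logarithmic factor in this test. For $h=n^{-\gamma}$ with $0<\gamma<1/8$, the least possible Hausdorff dimension of the set of exceptional values of $F(x)$ is $8\gamma$.

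**Keywords** Bias · Cramér–Rao bound · Hausdorff dimension · Integrated variance · Kernel

## 1 Introduction

The empirical distribution function $F_n(x)$ is unbiased and has variance $F(x)\{1-F(x)\}/n$. Kernel smoothing accepts some bias in return for a smaller variance, but the gain appears only in the second order term (Azzalini 1981; Reiss 1981). The second order minimax theory is due to Golubev and Levit (1996). Kernels of infinite order were studied by Berg and Politis (2009) and Chacón et al. (2014).

Kim et al. (2006) applied the skewing method of Choi and Hall (1998) to this problem. Their Theorem 1 gives bias $O(h^4)$ for each fixed smooth $F$, whenever $h\to0$ and $nh\to\infty$. It also multiplies the *leading* term of the variance by a constant that can be as small as $1/3$. We shall see that this constant comes from an error in the calculation. It remains to ask whether some other estimator has the stated property, and how small the variance can be when a bias $O(h^4)$ is allowed.

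The known lower bounds do not settle this. Le Cam (1953) and Bahadur (1964) showed that superefficiency is confined to null sets; see also van der Vaart (1998, Sect. 8.6). These results concern errors of order $n^{-1/2}$, while $h^4$ may be much larger. Pfanzagl (2001) derived asymptotic variance bounds from conditions on deviation probabilities. Hodges and Lehmann (1951), Low (1995) and Derumigny and Schmidt-Hieber (2023) developed inequalities that trade bias against variance. They use control of the bias or the risk over a whole parameter set, and mostly bound the worst case. They do not locate the bias order at which the Cramér–Rao bound ceases to hold for a typical fixed $F$.

In this paper we find that order. The answer is a series test, resembling Khintchine's theorem in Diophantine approximation. For example, suppose that the bias is $O\{n^{-1/2}\log n\,(\log\log n)^a\}$. If $a\le3/2$, the upper limit of $n$ times the variance obeys the Cramér–Rao bound at almost every $F$, under a fixed prior on smooth distributions. If $a>3/2$, the variance can be $o(1/n)$ at almost every $F$, under any given prior. We also give exact tests for faster regular rates of the variance and the integrated variance, and find the dimension of the exceptional set for power bandwidths.

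Our constructions use rounding. The idea that rounding makes a statistic constant with high probability is standard in replicable learning (Impagliazzo et al. 2022; Dixon et al. 2023). Its connection with isoperimetry in high dimension is due to Kindler et al. (2008) and Hopkins et al. (2024). Our rounding map adapts the Poisson representation of Li and El Gamal (2018). To our knowledge, the series tests, including their necessity for all estimators, and the dimension formula are new.

Section 2 corrects the variance formula and sets up the problem. Section 3 defines our estimator and states the theorems. Examples follow in Sect. 4 and comments in Sect. 5. The proofs are in the Appendix.

## 2 The skewed kernel estimator and its variance

Let $X_1,\dots,X_n$ be independent with distribution function $F$. Let $K$ be a bounded symmetric density on $[-1,1]$, with distribution function $W$ and variance $\mu_2$. For $\lambda>0$ put $l=\{(1+2\lambda)\mu_2/(2\lambda)\}^{1/2}$. The estimator of Kim et al. (2006) is $\tilde F(x)=n^{-1}\sum_i\tilde W\{(x-X_i)/h\}$, where
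$$\tilde W(t)=\frac{W(t)+\lambda\{W(t-l)+lK(t-l)+W(t+l)-lK(t+l)\}}{1+2\lambda}.$$
The function $\tilde W-1_{[0,\infty)}$ is bounded and vanishes outside $[-1-l,1+l]$. Hence, if $F$ has a bounded density near $x$,
$$\operatorname{Var}\{\tilde F(x)-F_n(x)\}=O(h/n),\qquad \operatorname{Var}\tilde F(x)=\frac{F(x)\{1-F(x)\}}{n}+O(h/n). \tag{1}$$
Their Theorem 1 has the additional factor $(2\lambda^2+1)/(2\lambda+1)^2$ in the leading term. This is the sum of the squared weights. It would be right if the three combined estimators were uncorrelated, but their correlations tend to one when $0<F(x)<1$.

We now consider arbitrary estimators $T_n$. Let $\nu$ be either the unit mass at a point $x_0\in(0,1)$ (the *pointwise case*) or Lebesgue measure on $[0,1]$ (the *integrated case*). Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and $|\cdot|$ for the Euclidean or $\ell^2$ norm. Put
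$$B_n(F)=\|E_FT_n-F\|,\qquad V_n(F)=E_F\|T_n-E_FT_n\|^2,\qquad \sigma^2(F)=\int F(1-F)\,d\nu ,$$
with $B_n=V_n=\infty$ if $E_F\|T_n\|^2=\infty$. In the integrated case $B_n^2$ is the integrated squared bias and $V_n$ is the integrated variance.

Throughout, $b_n$ is a positive nonincreasing sequence tending to zero. One may read $b_n=h^4$. The property in question is
$$B_n(F)=O(b_n)\quad\text{and}\quad\limsup_{n\to\infty}nV_n(F)\le c\,\sigma^2(F), \tag{2}$$
where $0\le c<1$. The constant in the $O$ term may depend on $F$.

A *prior* is any Borel probability measure on the set of distributions on $\mathbb R$. One prior suffices for the lower bounds. Let $\phi_j(x)=\sqrt2\cos\pi jx$, $a_j=j^{-5}/4$ and $\Theta=\prod_{j\ge1}[-a_j,a_j]$, a compact subset of $\ell^2$. For $\theta\in\Theta$ let $F_\theta$ have density
$$f_\theta=1+\sum_{j\ge1}\theta_j\phi_j\quad\text{on }[0,1].$$
Then $1/2\le f_\theta\le3/2$, and $F_\theta$ has four bounded continuous derivatives on $(0,1)$, as Kim et al. (2006) require. Let $\Pi_0$ be the law of $\theta$, or of $F_\theta$, when the $\theta_j$ are independent and uniform.

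## 3 The proposed estimator and its optimality

We round the leading Fourier coefficients of $F_n$ jointly.

Given an integer $d\ge1$ and $b>0$, put $J_d=\sum_{j\le d}1/j$. Let $\varphi$ be the $N(0,\Sigma)$ density on $\mathbb R^d$, where $\Sigma$ is diagonal with entries $b^2/(jJ_d)$. Take a Poisson process of points $(U,S,\rho)$ in $\mathbb R^d\times(0,\infty)\times[2,3]$ with Lebesgue intensity. Call a point *eligible* for $y\in\mathbb R^d$ if $|U-y|\le\rho b$. Let $Q(y)$ be the location $U$ of the eligible point with the smallest score
$$S/\varphi(U-y),$$
with ties broken by the smaller $S$. Almost surely every ball contains a location, and every bounded set contains finitely many points. So $Q(y)$ is defined for all $y$, and $|Q(y)-y|\le3b$.

As an orthonormal basis of $L^2(\nu)$ take $e_1=1$ and, in the integrated case, $e_j=\phi_{j-1}$ for $j\ge2$. Put $\psi_j(y)=\langle1\{y\le\cdot\},e_j\rangle$. Direct integration gives
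$$|\psi_j|\le1/j,\qquad\langle F_n,e_j\rangle=\frac1n\sum_{i=1}^n\psi_j(X_i).$$

Let $v_n\in(0,1)$ be a target for the order of $nV_n$. For each power $N$ of two, set $d=1$ in the pointwise case and $d=\lceil\min(1/v_N,1/b_N^2)\rceil$ in the integrated case. Draw a map $Q_N$ with parameters $d$ and $b_N$. For $N/2<n\le N$, let $\bar\psi_n=(\langle F_n,e_j\rangle)_{j\le d}$ and define
$$T_n^*=\sum_{j\le d}\{Q_N(\bar\psi_n)\}_j\,e_j+1\{v_N\ge b_N^2\}\sum_{j>d}\langle F_n,e_j\rangle e_j . \tag{3}$$
The maps $Q_N$ are drawn once and then fixed. Thus $T_n^*$ is a nonrandomized estimator, and its bias and variance refer to the sample alone.

The first theorem says when the leading term of the variance can be reduced.

**Theorem 1** *In either the pointwise or the integrated case, consider the series*
$$\sum_n\frac{\{\log(e+nb_n^2)\}^{1/2}}{n^{3/2}\,b_n}. \tag{4}$$

*(a) If (4) diverges, then for every estimator, $\Pi_0$-almost every $F$ with $B_n(F)=O(b_n)$ satisfies $\limsup_n nV_n(F)\ge\sigma^2(F)$.*

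*(b) If (4) converges, then for every prior $\Pi$ there is an estimator with $\sup_FB_n(F)=o(b_n)$ and $nV_n(F)\to0$ for $\Pi$-almost every $F$.*

The second theorem says how far it can be reduced. Here the two cases differ.

**Theorem 2** *Let $v_n\in(0,1)$ be nonincreasing with limit zero, and assume that $v_{2n}\ge v_n^q$ for some $q<2$ and all large $n$. Put*
$$L_n=\log(e+nb_n^2)+\log(1/v_n),\qquad H_n=\begin{cases}1&\text{in the pointwise case},\\ \log\{e+\min(1/v_n,1/b_n)\}&\text{in the integrated case},\end{cases}$$
*and consider the series*
$$\sum_n\frac{H_nL_n^{1/2}}{n^{3/2}\,b_n}. \tag{5}$$

*(a) If (5) diverges, then for every estimator the set of $F$ with $B_n(F)=O(b_n)$ and $V_n(F)=O(v_n/n)$ is $\Pi_0$-null.*

*(b) If (5) converges and $\Pi$ is any prior, then for almost every draw of the maps $Q_N$ the estimator (3) has $\sup_FB_n(F)\le4b_n$, and $V_n(F)=O(v_n/n)$ for $\Pi$-almost every $F$.*

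The exceptional set cannot be removed. The third theorem measures it.

**Theorem 3** *In the pointwise case fix $0\le c<1$. For an estimator $T$ let*
$$\mathcal E(T)=\{F_\theta(x_0):\theta\in\Theta,\ \text{(2) fails at }F_\theta\}.$$
*This set is never empty. If $b_n=n^{-4\gamma}$ with $0<\gamma<1/8$, then its Hausdorff dimension satisfies*
$$\min_T\ \dim_H\mathcal E(T)=8\gamma .$$

*Remark 1* Suppose that (4) converges with $b_n=h^4$, and let $T_n$ be the pointwise estimator of Theorem 1(b). At $x_0$ consider
$$\tilde F+(1-\sqrt c)(T_n-F_n).$$
Its bias is that of $\tilde F$ up to $o(h^4)$. By (1), its variance is $\{c\,\sigma^2(F)+o(1)\}/n$ for $\Pi$-almost every smooth $F$. With $c=(2\lambda^2+1)/(2\lambda+1)^2$, it therefore has both leading terms stated by Kim et al. (2006). If (4) diverges, no estimator has them outside a $\Pi_0$-null set.

*Remark 2* The constructions need no smoothness, while the lower bounds hold for smooth $F$. So the assumption of four derivatives does not move the thresholds.

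*Remark 3* In the integrated case, (3) may be projected onto the closed convex set of nondecreasing functions from $[0,1]$ to $[0,1]$. The projection is a contraction and fixes $F_n$. It preserves the bound $\|T_n^*-F_n\|\le4b_n$ proved in the Appendix. It does not increase $V_n$, which is half the mean squared distance between two independent copies of the estimator. Thus Theorems 1(b) and 2(b) also hold with monotone estimators.

## 4 Examples

Table 1 evaluates (4) and (5) in three regimes. In the first row, $\log(e+nb_n^2)\asymp\log\log n$. In the second, $L_n\asymp\log n$. In the third, $L_n\sim nh^8/(\log n)^a$. In the last two rows, $H_n\asymp\log n$ in the integrated case.

**Table 1** Values of $a$ for which the bias and variance can be attained together almost everywhere, under any given prior. For all other $a$, any estimator attains them only on a $\Pi_0$-null set

| Bias order $h^4$ | Variance | Pointwise | Integrated |
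|---|---|---|---|
| $n^{-1/2}\log n\,(\log\log n)^a$ | as in (2), or $o(1/n)$ | $a>3/2$ | $a>3/2$ |
| $n^{-1/2}(\log n)^a$ | $O(n^{-s})$, for fixed $s>1$ | $a>3/2$ | $a>5/2$ |
| $n^{-4\gamma}$, $0<\gamma<1/8$ | $O[\exp\{-nh^8/(\log n)^a\}]$ | $a>2$ | $a>4$ |

For $h=n^{-\gamma}$, the series (4) converges exactly when $\gamma<1/8$. The bandwidth that balances $h^8$ against $h/n$ has $\gamma=1/7$. At that bandwidth, (2) fails at $\Pi_0$-almost every $F$, whatever the estimator.

## 5 Concluding remarks

Under a bias of order $h^4$, a first order reduction of the variance cannot hold at every smooth distribution. It can hold almost everywhere, under any given prior, exactly when (4) converges. For $h=n^{-\gamma}$ with $0<\gamma<1/8$, the variance can then be exponentially small in a power of $n$.

No gain in mean squared error is claimed. Convergence of (4) forces $nh^8\to\infty$, so the permitted squared bias exceeds the variance that is saved. The results show what separate statements about bias and variance, for fixed $F$, can and cannot say.

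## Appendix

The letter $C$ denotes constants that do not depend on $n$ and may change from line to line. When treating Theorem 1(a) we set $v_n=H_n=1$, so that (5) becomes (4).

The function $\log(e+ns)/s$ increases in $n$ and decreases in $s$. Hence $H_nL_n^{1/2}/b_n$ is nondecreasing. Summing over dyadic blocks shows that (5) converges if and only if
$$\sum_{n\in\{2,4,8,\dots\}}\frac{H_nL_n^{1/2}}{n^{1/2}b_n}<\infty . \tag{6}$$

### Two lemmas for the lower bounds

Since $1/2\le f_\theta\le3/2$, a statistic that is square integrable under one $F_\theta$ is so under all. The map $\theta\mapsto f_\theta$ is continuous in the supremum norm, so the mean and variance of such a statistic are continuous on $\Theta$. Its mean is a polynomial in any finite set of coordinates.

We identify $u\in\mathbb R^d$ with the function $\sum_{j\le d}u_j\phi_j$. We write $\partial_u$ for the derivative in the direction $u$, and put $I_\theta(u)=\int_0^1u^2/f_\theta$. The first bound below is that of Chapman and Robbins (1951).

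**Lemma 1** *Let $T$ be a real square integrable statistic and $m(\theta)=E_\theta T$. If $\theta,\theta'\in\Theta$ and $|\theta-\theta'|=\delta$, then*
$$|m(\theta')-m(\theta)|\le(\operatorname{Var}_\theta T)^{1/2}e^{n\delta^2},\qquad|\partial_um(\theta')|\le\{nI_\theta(u)\operatorname{Var}_\theta T\}^{1/2}e^{2n\delta^2}.$$

*Proof* Let $\Lambda=\prod_if_{\theta'}(X_i)/f_\theta(X_i)$, and let $\dot\Lambda$ be its derivative with respect to $\theta'$ in the direction $u$. Then
$$m(\theta')-m(\theta)=\operatorname{Cov}_\theta(T,\Lambda),\qquad\partial_um(\theta')=\operatorname{Cov}_\theta(T,\dot\Lambda).$$
Put $\chi=\int(f_{\theta'}-f_\theta)^2/f_\theta\le2\delta^2$. We have $E_\theta\Lambda^2=(1+\chi)^n\le e^{2n\delta^2}$. Since $\int u=0$, the Cauchy–Schwarz inequality gives $(\int uf_{\theta'}/f_\theta)^2\le\chi I_\theta(u)$. Therefore
$$\begin{aligned}E_\theta\dot\Lambda^2&=nI_\theta(u)(1+\chi)^{n-1}+n(n-1)(1+\chi)^{n-2}\Big(\int uf_{\theta'}/f_\theta\Big)^2\\&\le nI_\theta(u)(1+\chi)^n(1+n\chi)\le nI_\theta(u)e^{4n\delta^2}.\end{aligned}$$
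Both claims now follow from the Cauchy–Schwarz inequality. ∎

The next lemma integrates by parts against the prior, as in the van Trees inequality (Gill and Levit 1995), but only near a given set.

**Lemma 2** *Let $G\subset\Theta$ be closed and nonempty, and let $\delta(\theta)$ be the distance from $\theta$ to $G$. Let $Y:\Theta\to\mathbb R^d$ and its partial derivatives in $\theta_1,\dots,\theta_d$ be continuous, and put $\operatorname{div}Y=\sum_{j\le d}\partial Y_j/\partial\theta_j$. Suppose that $A,M,t,w>0$ and that, on $\{\delta\le w\}$,*
$$|Y|\le A,\qquad\operatorname{div}Y\ge1-M1\{\delta>t\}.$$
*Then*
$$\Pi_0(G)\le M\,\Pi_0(t<\delta\le w)+\frac{2A}{w}\,\Pi_0(w/2\le\delta\le w)+4Ad^6 .$$

*Proof* Let $\zeta=\min\{1,(2-2\delta/w)_+\}$. It equals one on $G$ and vanishes where $\delta\ge w$, so
$$\int\zeta\operatorname{div}Y\,d\Pi_0\ge\Pi_0(G)-M\,\Pi_0(t<\delta\le w).$$
As a function of $(\theta_1,\dots,\theta_d)$, $\zeta$ is Lipschitz, and $|\nabla\zeta|\le(2/w)1\{w/2\le\delta\le w\}$ almost everywhere. Integrate by parts in each of these coordinates. The left side becomes $-\int Y\cdot\nabla\zeta\,d\Pi_0$ plus $d$ boundary terms. The $j$th boundary term is at most $A/a_j=4Aj^5$. ∎

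### Proof of Theorems 1(a) and 2(a)

Suppose that the set claimed to be null has positive measure. We show that (6) holds.

That set is a countable union of closed sets on which the bounds hold uniformly. So there is a closed $G$ with $\Pi_0(G)>0$ such that, for all large $n$,
$$B_n\le Cb_n\quad\text{and}\quad V_n\le Cv_n/n\quad\text{on }G.$$
For Theorem 1 we may also assume that $nV_n\le c\,\sigma^2$ on $G$, for some $c<1$. Put
$$R_n=e+nb_n^2,\qquad w_n=\{L_n/(16n)\}^{1/2},\qquad\bar b_n=b_n+w_n .$$
Then
$$e^{2nw_n^2}=e^{L_n/8}=(R_n/v_n)^{1/8},\qquad(R_n/n)^{1/2}\le7\bar b_n .$$
Also $L_{2n}\le\max(q,1+\log2)L_n$ for large $n$, with $q=1$ for Theorem 1. Hence $w_n$ decreases geometrically along the large powers of two. From now on $n$ runs through these powers, and $\bar b_n\to0$.

We always apply Lemma 1 with $\theta$ a nearest point of $G$. Apply its first bound to the coefficients of $T_n$, and note that $\|F_\theta-F_{\theta'}\|\le|\theta-\theta'|$. This gives
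$$B_n\le Cb_n+w_n+C(v_n/n)^{1/2}(R_n/v_n)^{1/16}\le C\bar b_n\quad\text{on }\{\delta\le w_n\}. \tag{7}$$

In Steps 1 and 2 we find a constant $\ell>0$, numbers $\bar H_n\ge1$, and maps $Y=Y_n:\Theta\to\mathbb R^{d_n}$ with $\bar b_nd_n^6\to0$, such that on $\{\delta\le w_n\}$
$$|Y|\le\frac{C\bar b_n}{\bar H_n},\qquad\operatorname{div}Y\ge1-\frac{C(R_nv_n)^{1/8}}{\bar H_n}\,1\{\sqrt n\,\delta>\ell\}. \tag{8}$$

*Step 1: the map for Theorem 1.* Choose $\theta^0\in G$ such that every neighbourhood of $\theta^0$ meets $G$ in a set of positive measure. The functions $u_i^*=(\psi_i-E_{\theta^0}\psi_i)f_{\theta^0}$ integrate to zero. They satisfy
$$\int_0^1\psi_iu_i^*=I_{\theta^0}(u_i^*)=\operatorname{Var}_{\theta^0}\psi_i,\qquad\sum_i\operatorname{Var}_{\theta^0}\psi_i=\sigma^2(F_{\theta^0}),$$
the last by Parseval's identity. Keep a large finite number of them. Approximate each in $L^2[0,1]$ by a combination $u_i$ of $\phi_1,\dots,\phi_d$, with $d$ fixed. Then $\alpha=\sum_i\int_0^1\psi_iu_i$ and $\sum_iI_{\theta^0}(u_i)$ can both be made arbitrarily close to $\sigma^2(F_{\theta^0})>0$. Since $c<1$, we obtain $\kappa>0$ with
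$$\Big\{c\,\sigma^2(F_\theta)\sum_iI_\theta(u_i)\Big\}^{1/2}\le\alpha-2\kappa \tag{9}$$
for all $\theta\in\Theta$ in a closed ball about $\theta^0$. Replace $G$ by its intersection with this ball. The bound (7) holds for the new $G$ as well.

Take $\bar H_n=1$ and
$$Y=\kappa^{-1}\sum_i\langle F_\theta-E_\theta T_n,e_i\rangle u_i .$$
Lemma 1, the Cauchy–Schwarz and Bessel inequalities, and (9) give
$$\kappa\operatorname{div}Y=\alpha-\sum_i\partial_{u_i}E_\theta\langle T_n,e_i\rangle\ge\alpha-(\alpha-2\kappa)e^{2n\delta^2}.$$
Choose $\ell>0$ with $(\alpha-2\kappa)e^{2\ell^2}\le\alpha-\kappa$. Together with (7), this proves (8).

*Step 2: the map for Theorem 2.* Put $s_j(x)=\sqrt2\sin\pi jx$, so that $\partial F_\theta/\partial\theta_j=s_j/(\pi j)$. In the pointwise case take $d_n=\bar H_n=1$ and
$$Y=\frac{2\pi}{s_1(x_0)}\{F_\theta(x_0)-E_\theta T_n(x_0)\}.$$
In the integrated case take $d_n=\lceil\min(1/v_n,1/\bar b_n)^{1/8}\rceil$, $\bar H_n=J_{d_n}$ and
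$$Y_j=\frac{2\pi}{\bar H_n}\langle F_\theta-E_\theta T_n,s_j\rangle,\qquad j\le d_n .$$
In both cases $\bar b_nd_n^6\to0$. The first part of (8) follows from (7) and Bessel's inequality.

The terms in $F_\theta$ contribute exactly $2$ to $\operatorname{div}Y$. Since $I_\theta(\phi_j)\le2$, Lemma 1 and the Cauchy–Schwarz and Bessel inequalities give
$$\operatorname{div}Y\ge2-C(d_nv_n)^{1/2}e^{2n\delta^2}\ge2-Cv_n^{3/8}e^{2n\delta^2}.$$
For large $n$ this is at least $1$ where $\sqrt n\,\delta\le1$. Where $\delta\le w_n$ it is at least $2-Cv_n^{1/4}R_n^{1/8}$. Since $\bar H_n\le Cv_n^{-1/8}$, (8) holds with $\ell=1$.

*Step 3: summation over sample sizes.* Apply Lemma 2 to (8). Its last term tends to zero, so for large $n$ it is at most $\Pi_0(G)/2$. Multiplying by $\bar H_nw_n/\bar b_n$, we get
$$\frac{\bar H_nw_n}{\bar b_n}\le C(R_nv_n)^{1/8}\frac{w_n}{\bar b_n}\,\Pi_0(\ell n^{-1/2}<\delta\le w_n)+C\,\Pi_0(w_n/2\le\delta\le w_n).$$
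Since $w_n/\bar b_n\le C(L_n/R_n)^{1/2}$,
$$(R_nv_n)^{1/8}\frac{w_n}{\bar b_n}\le CL_n^{1/2}e^{-L_n/8}\le CL_n^{-1/2}.$$
Where $0<\delta\le w_n$ we have $L_n^{-1/2}\le1/(\sqrt n\,\delta)$. Therefore
$$\frac{\bar H_nw_n}{\bar b_n}\le C\int\left[\frac{1\{\sqrt n\,\delta>\ell\}}{\sqrt n\,\delta}+1\{w_n/2\le\delta\le w_n\}\right]d\Pi_0 ,$$
where the integrand is zero on $G$.

Sum the integrand over the large powers $n$ of two. The first terms form a geometric series with sum at most $C/\ell$. The number of nonzero second terms is bounded uniformly in $\delta$, because $w_n$ decreases geometrically. Hence
$$\sum_n\frac{\bar H_nw_n}{b_n+w_n}<\infty .$$
In particular $w_n/b_n\to0$. It follows that $\bar b_n\sim b_n$ and $\bar H_n\asymp H_n$, which gives (6). ∎

### A lemma for the upper bounds

We use Hoeffding's inequality in the following form (Vershynin 2018, Sect. 2.6). There is an absolute constant $c_1>0$ such that, if $\int\exp(g^2/s^2)\,dF\le e$, then
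$$P_F\Big\{\Big|\frac1n\sum_ig(X_i)-\int g\,dF\Big|\ge t\Big\}\le2\exp(-c_1nt^2/s^2). \tag{10}$$

Write $\psi=(\psi_1,\dots,\psi_d)$, $y_0=E_F\psi$ and $\xi=\bar\psi_n-y_0$. Since $|j\psi_j|\le1$, (10) gives $E_F\exp(2c_0nj^2\xi_j^2)\le2$ for a small absolute constant $c_0\le c_1/8$. The weights $j^{-2}/2$ sum to less than one, so convexity gives
$$E_F\exp(c_0n|\xi|^2)\le2 . \tag{11}$$

**Lemma 3** *Let $Q$ have parameters $d$ and $b$. Let $L\ge1$ and $n_0\ge1$, and put $\varepsilon=J_dL^{1/2}/(n_0^{1/2}b)$. For any $F$ define the function of $Q$*
$$p=\sup_{n\ge n_0}P_F\{Q(\bar\psi_n)\ne Q(y_0)\}.$$
*Then $P(p>e^{-L})\le C\varepsilon$, where $C$ is an absolute constant.*

*Proof* We may assume $\varepsilon^2\le2c_0$, since otherwise the claim is trivial.

Map each Poisson point to $(Z,\Gamma,\rho)=(U-y_0,\,S/\varphi(U-y_0),\,\rho)$. The image process has intensity $\varphi(z)\,dz\,d\gamma\,d\rho$. It therefore consists of unit rate arrivals $\Gamma_1<\Gamma_2<\cdots$ with independent marks $Z_i\sim N(0,\Sigma)$ and $\rho_i$ uniform on $[2,3]$.

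Let $i_0$ be the first index with $|Z_i|\le\rho_ib$, so that $Q(y_0)=y_0+Z_{i_0}$. Since $E|Z_i|^2=b^2$, Markov's inequality gives $P(i_0\ge j)\le4^{1-j}$.

At $y_0+\xi$, the score of point $i$ is $\Gamma_i\exp(-Z_i^{\mathsf T}\Sigma^{-1}\xi)$ times a factor common to all points. So $Q(y_0+\xi)\ne Q(y_0)$ requires one of two events:

- some point $j\le i_0$ changes eligibility, which forces $|\xi|\ge\big|\rho_jb-|Z_j|\big|$;
- some $i>i_0$ has $(Z_i-Z_{i_0})^{\mathsf T}\Sigma^{-1}\xi\ge\log(\Gamma_i/\Gamma_{i_0})$.

The first event is controlled by (11). For the second, put
$$g_z=\frac{b}{J_d}\,z^{\mathsf T}\Sigma^{-1}\psi,\qquad\tau(z)^2=\max\Big\{1,\ \log\int e^{g_z^2/8}\,dF\Big\}.$$
Jensen's inequality gives $\int\exp\{g_z^2/(8\tau(z)^2)\}\,dF\le e$. By (10), for $t>0$,
$$P_F(z^{\mathsf T}\Sigma^{-1}\xi\ge t)\le2\exp\Big\{-\frac{c_0nb^2t^2}{J_d^2\,\tau(z)^2}\Big\}.$$
Let $D\sim N(0,2\Sigma)$. For each $y$, the variable $g_D(y)$ is centred normal with variance $2J_d^{-1}\sum_{j\le d}j\psi_j(y)^2\le2$. Thus $E\exp\{g_D(y)^2/8\}\le\sqrt2$, and Fubini's theorem gives
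$$E\,e^{\tau(D)^2}\le e+\sqrt2 . \tag{12}$$

Now use the union bound and the subadditivity of $t\mapsto t^{1/L}$. We obtain
$$p^{1/L}\le2\sum_{j\ge1}1\{i_0\ge j\}\left[\exp\Big\{-\frac{c_0(\rho_j-|Z_j|/b)^2}{\varepsilon^2}\Big\}+\sum_{i>j}\exp\Big\{-\frac{c_0\log^2(\Gamma_i/\Gamma_j)}{\varepsilon^2\tau(Z_i-Z_j)^2}\Big\}\right].$$
The event $\{i_0\ge j\}$ depends only on marks with index below $j$, so it is independent of the bracket.

Integrating over $\rho_j$ shows that the first term in the bracket has mean at most $C\varepsilon$. Given $\Gamma_j$, the points $\log(\Gamma_i/\Gamma_j)$, $i>j$, have intensity $\Gamma_je^t\,dt$ on $(0,\infty)$, and $E\Gamma_j=j$. The second term therefore has mean
$$j\,E\int_0^\infty\exp\Big\{t-\frac{c_0t^2}{\varepsilon^2\tau(D)^2}\Big\}dt\le Cj\varepsilon\,E\Big[\tau(D)\exp\Big\{\frac{\varepsilon^2\tau(D)^2}{4c_0}\Big\}\Big]\le Cj\varepsilon ,$$
by (12) and $\varepsilon^2\le2c_0$. Hence $Ep^{1/L}\le C\varepsilon\sum_jj4^{1-j}$. Markov's inequality, applied to the event $p^{1/L}>e^{-1}$, completes the proof. ∎

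### Proof of Theorems 2(b) and 1(b)

Let $N/2<n\le N$. The second sum in (3) is empty in the pointwise case. In the integrated case, when it is kept, its variance is at most
$$\frac1n\sum_{j>d}j^{-2}\le\frac1{nd}\le\frac{v_N}{n}.$$
When it is dropped, the omitted part has norm at most $d^{-1/2}\le b_N$. In all cases $\|T_n^*-F_n\|\le4b_N\le4b_n$. As $F_n$ is unbiased, this proves the bias bound.

Fix $F$ and apply Lemma 3 to $Q_N$, with $L=2L_N$ and $n_0=N/2$. Since $J_d\le CH_N$, the failure probabilities are summable by (6). By the Borel–Cantelli lemma, almost surely $p\le e^{-2L_N}$ for all large $N$.

We always have $|Q_N(\bar\psi_n)-Q_N(y_0)|\le6b_N+|\xi|$. For all large $N$, the Cauchy–Schwarz inequality and (11) therefore give
$$E_F|Q_N(\bar\psi_n)-Q_N(y_0)|^2\le C\Big(b_N^2+\frac1n\Big)e^{-L_N}=C\Big(b_N^2+\frac1n\Big)\frac{v_N}{e+Nb_N^2}\le\frac{Cv_n}{n}.$$
So for each $F$, almost every draw gives $V_n(F)=O(v_n/n)$. The quantity $V_n(F)$ is jointly measurable in $F$ and the draw. By Fubini's theorem, almost every draw gives this bound for $\Pi$-almost every $F$. This proves Theorem 2(b).

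Now suppose that (4) converges. Choose a nondecreasing sequence $\omega_n\ge e$ that tends to infinity so slowly that $\omega_{2n}\le\omega_n^{3/2}$ and (4) still converges after its terms are multiplied by $\omega_n^3$. Apply Theorem 2(b) with $b_n/\omega_n$ in place of $b_n$, and with $v_n=1/\omega_n$. For these choices $H_n\le\omega_n$ and $L_n\le\omega_n\log(e+nb_n^2)$, so (5) converges. Theorem 1(b) follows. ∎

### Proof of Theorem 3

*Lower bound.* Fix $c'\in(c,1)$. Carry out the construction leading to (9) with $\theta^0=0$ and with $c'$ in place of $c$. As $L^2(\nu)$ is one-dimensional, it gives a single direction $u$, constants $\alpha,\kappa,\ell>0$, and $t_0>0$ such that $tu\in\Theta$ and (9) holds at $\theta=tu$ for $|t|\le t_0$. On this segment $F_{tu}(x_0)=x_0+\alpha t$.

Choose $b_n'\to0$ with $b_n'/b_n\to\infty$ and $b_n'\ge n^{-1/2}$ for large $n$. When $b_n=n^{-4\gamma}$, take $b_n'=b_n\log n$. Call $t\in[-t_0,t_0]$ *$n$-good* if $B_n\le b_n'$ and $nV_n\le c'\sigma^2$ at $F_{tu}$. If (2) holds at $F_{tu}$, then $t$ is $n$-good for all large $n$.

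Put $\ell_n=\ell/(|u|\sqrt n)$ and $\beta(t)=F_{tu}(x_0)-E_{tu}T_n(x_0)$. By Lemma 1, at every $t\in[-t_0,t_0]$ within distance $\ell_n$ of an $n$-good point,
$$\beta'(t)\ge\kappa,\qquad|\beta(t)|\le Cb_n' .$$
Take $\Delta_n=C'b_n'\ge\ell_n$, with $C'$ a large constant. These two inequalities cannot both hold throughout an interval of length $\Delta_n$. Apply this to the middle third of any subinterval of $[-t_0,t_0]$ of length $3\Delta_n$. It follows that this subinterval contains a closed interval of length $2\ell_n$ with no $n$-good point. Consequently a subinterval of length $s$ contains $\lfloor s/(4\Delta_n)\rfloor$ such intervals, separated by gaps of length at least $\Delta_n$.

Iterate this along a sequence $n_1<n_2<\cdots$, starting from $m_1\ge2$ intervals at level one. Let the sequence grow so fast that
$$m_k=\lfloor\ell_{n_{k-1}}/(2\Delta_{n_k})\rfloor\ge2,\qquad\log n_{k-1}/\log n_k\to0 .$$
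We obtain a nonempty Cantor set, none of whose points is $n_k$-good for any $k$. Its image under $t\mapsto x_0+\alpha t$ lies in $\mathcal E(T)$. Thus $\mathcal E(T)$ is nonempty.

We use the following bound (Falconer 2003, Example 4.6). Suppose that each interval at level $k-1$ contains at least $m_k\ge2$ intervals at level $k$, separated by gaps of length at least $\epsilon_k$, where $\epsilon_k$ is decreasing. Then the limit set has Hausdorff dimension at least
$$\liminf_k\frac{\log(m_1\cdots m_{k-1})}{-\log(m_k\epsilon_k)}.$$
For $b_n=n^{-4\gamma}$ and $\epsilon_k=\Delta_{n_k}$ we have
$$\log m_{k-1}\sim4\gamma\log n_{k-1},\qquad-\log(m_k\epsilon_k)\sim\tfrac12\log n_{k-1}.$$
Hence $\dim_H\mathcal E(T)\ge8\gamma$.

*Upper bound.* For $N/2<n\le N$, with $N$ a power of two, round $F_n(x_0)$ to the nearest multiple of $b_N$. The bias is at most $b_n/2$.

Let $A_N$ be the set of points of $[0,1]$ within distance $r_N=(2\log N/N)^{1/2}$ of an odd multiple of $b_N/2$. If $F(x_0)\notin A_N$, Hoeffding's binomial inequality shows that the estimator equals a constant except with probability at most $2e^{-2nr_N^2}\le2N^{-2}$. Its variance is then $O(n^{-2})$. Thus $\mathcal E(T)\subset\limsup_NA_N$.

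The set $A_N$ is covered by $O(N^{4\gamma})$ intervals of length $2r_N$. For every $s>8\gamma$, the sum of $N^{4\gamma}r_N^s$ over the powers of two is finite. Hence $\dim_H\mathcal E(T)\le8\gamma$. ∎
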